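# Inf-convolution and Optimal Allocations for Value-at-Risk under Wasserstein Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the inf-convolution theorem of Liu, Mao, Wang and Wei for left and right Value-at-Risk (VaR) to agents who use the worst-case VaR over a Wasserstein ball centred at the law of their own position. The agents may have different radii, orders and levels, provided that the levels sum to less than one. We reduce the inf-convolution to a finite-dimensional minimum, determine exactly when an optimal allocation exists, and construct one whenever it does. For a common order, we obtain a one-dimensional formula in which the levels enter only through their sum. It is always a lower bound, and it is exact for a continuously distributed loss and sufficiently small radii. For comonotonic allocations with a common order and positive radii, we show that one layer per agent is optimal, and we characterize when a given agent can optimally take every risk.

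**Key-words:** Risk sharing, Value-at-Risk, Wasserstein metric, model uncertainty, non-convex optimization

## 1 Introduction

When agents with risk measures $\rho_1,\dots,\rho_n$ divide a loss $X$, their smallest total capital requirement is the inf-convolution

$$\mathop{\square}_{i=1}^n\rho_i(X)=\inf\Big\{\sum_{i=1}^n\rho_i(X_i):X_1+\dots+X_n=X\Big\}. \tag{1}$$

Embrechts et al. (2018) computed (1) for the left VaR and the Range-Value-at-Risk (RVaR). Theorem 1 of Liu et al. (2022) covers any mixture of left ($L$) and right ($R$) VaRs. It states that, for positive levels with $\alpha=\sum_i\alpha_i<1$,

$$\mathop{\square}_{i=1}^n\mathrm{VaR}^{\Lambda_i}_{\alpha_i}=\mathrm{VaR}^{\Lambda}_{\alpha}, \tag{2}$$

where $\Lambda=L$ if every $\Lambda_i$ is $L$, and $\Lambda=R$ otherwise. The infimum is attained by

$$X_i=(X-m)\mathbb 1_{A_i}+m/n,\qquad i=1,\dots,n, \tag{3}$$

with $m=\mathrm{VaR}^\Lambda_\alpha(X)$ and a suitable partition $(A_1,\dots,A_n)$.

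The same paper considers the robust VaR $[\mathrm{VaR}^\Lambda_\alpha]^k_\delta$, which is the supremum of VaR over a Wasserstein ball of order $k$ and radius $\delta$. Formula (2) is the case of zero radii. For positive radii, Section 8.2 of that paper gives only the bounds

$$\mathrm{VaR}^R_\alpha(X)\leqslant\mathop{\square}_{i=1}^n[\mathrm{VaR}^R_{\alpha_i}]^{k_i}_{\delta_i}(X)-\sum_{i=1}^n\frac{\delta_i}{\alpha_i^{1/k_i}}\leqslant\mathrm{ES}_{\max_i\alpha_i}(X), \tag{4}$$

where ES is the Expected Shortfall. Its Theorem 6 solves the comonotonic problem of order one when either the levels or the radii coincide. The general problems, constrained and unconstrained, are left open there. We address three questions.

1. What replaces (2) when some radii are positive? When does an optimal allocation exist, and does the form (3) survive?
2. Do the parameters still aggregate in a simple way?
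3. What is optimal among comonotonic allocations when both the levels and the radii differ?

Theorem 1 answers the first question for arbitrary radii and orders, under the assumption $\alpha<1$ of (2). The form (3) survives, but the threshold $m$ and the assignment of losses to agents must now be optimized. If $N$ agents have positive radii, they need at most $2N-1$ quantile bands of $X$ in total, and one band each if their orders agree. The choice of left or right quantiles no longer affects the value, although it affects existence.

Theorem 2 concerns a common order $k$. With $\delta_1$ the largest radius, it gives

$$\mathop{\square}_{i=1}^n[\mathrm{VaR}^{\Lambda_i}_{\alpha_i}]^{k}_{\delta_i}(X)\geqslant\min_{0\leqslant\beta<\alpha}\Big\{[\mathrm{VaR}^L_{\alpha-\beta}]^k_{\delta_1}(X)+\beta^{-1/k}\Big(\sum_{i=2}^n\delta_i^{\frac{k}{k+1}}\Big)^{\frac{k+1}{k}}\Big\}.$$

Equality holds under an explicit condition, which every continuously distributed $X$ satisfies once the radii are small enough. For $k=1$ we also give a formula valid for all losses and radii.

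Theorem 3 answers the third question for any common order and positive radii. An optimal allocation consists of layers ordered by the levels. Agent $j$ can optimally take every risk if and only if she has both the largest $\alpha_i$ and the smallest $\delta_i^k/\alpha_i^{k+1}$.

Formula (2) has been extended to Lambda VaR by P. Liu (2025) and Xia and Hu (2025). The closest later results on model uncertainty are those of P. Liu, Mao and Wang (2026) and P. Liu and Schied (2025); the latter cover $\phi$-divergences. These papers take worst cases over sets of probability measures on the sample space that are fixed before the allocation is chosen. A worst-case VaR of that kind commutes with increasing continuous transformations of the loss. The robust VaR studied here does not, because its ball moves with the allocated position. Ghossoub et al. (2025, 2026) treat non-convex distortion risk measures, and Jiang et al. (2026) treat mean-variance preferences over Wasserstein balls. Neither class contains the robust VaR.

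Section 2 sets up the problem, and Sections 3–5 take the three questions in turn. Section 6 concludes. The lemmas are proved in Appendix A.

## 2 Preliminaries

### 2.1 Notation

The probability space is atomless, and $\mathcal X=L^p$ for a fixed $p\in[0,\infty]$. Positive values are losses. The words "increasing" and "decreasing" are used in the weak sense, and $|B|$ is the Lebesgue measure of $B$. Write

$$q_X(u)=\mathrm{VaR}^L_u(X)=\inf\{x:\mathbb P(X>x)\leqslant u\},\qquad \mathrm{VaR}^R_u(X)=\inf\{x:\mathbb P(X>x)<u\}=q_X(u-).$$

The function $q_X$ is decreasing, and $q_X(u)\leqslant x$ if and only if $\mathbb P(X>x)\leqslant u$. Let $U_X$ be uniform on $(0,1)$ with $X=q_X(U_X)$ a.s. (Föllmer and Schied (2016, Lemma A.32)). Small values of $U_X$ thus correspond to large losses. We put $\mathrm{RVaR}_{s,b}(X)=b^{-1}\int_s^{s+b}q_X(u)\,\mathrm du$ and $\mathrm{ES}_b=\mathrm{RVaR}_{0,b}$.

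An *allocation* of $X$ is an element of $\mathcal X^n$ with sum $X$. It is *optimal* if it attains (1). For the risk measures in this paper, this is equivalent to Pareto optimality (Embrechts et al. (2018, Proposition 1)).

### 2.2 Robust VaR

For $k\in[1,\infty)$, let $W_k(X,Y)=\|q_X-q_Y\|_{L^k(0,1)}$. For $\alpha\in(0,1)$ and $\delta\geqslant0$, define

$$[\mathrm{VaR}^\Lambda_\alpha]^k_\delta(X)=\sup\{\mathrm{VaR}^\Lambda_\alpha(Y):Y\in\mathcal X,\ W_k(X,Y)\leqslant\delta\}.$$

This functional is monotone and translation-invariant, and it equals $\mathrm{VaR}^\Lambda_\alpha$ if $\delta=0$. If $\delta>0$, it does not depend on $\Lambda$, and we denote it by $V^k_{\alpha,\delta}$. Its value is the unique root $x$ of

$$\int_0^\alpha(x-q_X(u))_+^k\,\mathrm du=\delta^k. \tag{5}$$

For bounded $X$, this is Proposition 4(iii) of Liu et al. (2022). Boundedness is not needed. The left side of (5) is finite and continuous in $x$, has limits $0$ and $\infty$, and is strictly increasing where it is positive. It is at most $W_k(X,Y)^k$ whenever $\mathrm{VaR}^R_\alpha(Y)\geqslant x$. Conversely, suppose it is less than $\delta^k$. Replacing $X$ by $X\vee x$ on $\{U_X<\alpha+\eta\}$, for small $\eta>0$, gives an element $Y$ of the ball with $\mathrm{VaR}^L_\alpha(Y)\geqslant x$.

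By bounded convergence, the root is jointly continuous in $(\alpha,k,q_X)$, with pointwise convergence for quantile functions.

We need two representations. For $c>0$, let

$$\ell_{k,c}(z)=1-(1-z/c)_+^k,\qquad z\geqslant0.$$

This function is increasing and concave, takes values in $[0,1]$, and vanishes only at $0$.

**Lemma 1.** *Let $X\in\mathcal X$, $\delta>0$ and $1/k+1/r=1$.*

*(a) If $m\in\mathbb R$, $c>0$ and*
$$\mathbb E[\ell_{k,c}((X-m)_+)]\leqslant\alpha-(\delta/c)^k, \tag{6}$$
*then $V^k_{\alpha,\delta}(X)\leqslant m+c$. For $m=q_X(\alpha)$ and $c=V^k_{\alpha,\delta}(X)-m$, we have $c>0$, and (6) is an equality.*

*(b) We have $V^k_{\alpha,\delta}(X)=\min_w\{\int_0^\alpha wq_X+\delta\|w\|_r\}$, where $w$ ranges over the probability densities on $(0,\alpha)$. There is a bounded minimizer, which for $k=1$ is uniform on a subinterval.*

Part (a) is in the spirit of Rockafellar and Uryasev (2000), and of the reformulations of Wasserstein chance constraints by Chen et al. (2018) and Xie (2021).

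## 3 Inf-convolution of several robust VaRs

In this section and the next, $n\geqslant2$ and

$$\rho_i=[\mathrm{VaR}^{\Lambda_i}_{\alpha_i}]^{k_i}_{\delta_i},\qquad \alpha_i>0,\quad \alpha=\sum_{i=1}^n\alpha_i<1,\quad k_i\geqslant1,\quad\Lambda_i\in\{L,R\}.$$

The agents are labelled so that $\delta_i>0$ for $i\leqslant N$ and $\delta_i=0$ for $i>N$. The case $N=0$ is (2), so we assume $N\geqslant1$. Fix $X\in\mathcal X$, and write

$$q=q_X,\qquad a=\sum_{i>N}\alpha_i,\qquad e_i=\rho_i(0)=\delta_i\alpha_i^{-1/k_i}.$$

For $i\leqslant N$, $m\in\mathbb R$ and a Borel set $B\subset(0,1)$, let $c_i(m,B)$ be the solution $c>0$ of

$$\int_B\ell_{k_i,c}((q(u)-m)_+)\,\mathrm du+(\delta_i/c)^{k_i}=\alpha_i. \tag{7}$$

It exists and is unique, since the left side is continuous and strictly decreasing from $\infty$ to $0$. Because $\ell_{k_i,c}\leqslant1$,

$$c_i(m,B)\leqslant\delta_i(\alpha_i-|B|)^{-1/k_i}\qquad\text{if }|B|<\alpha_i. \tag{8}$$

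If $0\leqslant s<1-\alpha_i$ and $m=q(s+\alpha_i)$, then multiplying (7) by $c^{k_i}$ shows that

$$x=m+c_i(m,(s,1))\quad\text{is the unique root of}\quad\int_s^{s+\alpha_i}(x-q(u))_+^{k_i}\,\mathrm du=\delta_i^{k_i}. \tag{9}$$

Let $\mathcal B$ be the set of partitions $(B_1,\dots,B_N)$ of $(a,1)$ obtained by cutting it into at most $2N-1$ intervals and assigning each interval to one agent. Empty sets $B_i$ are allowed, and finite sets of points are ignored.

**Theorem 1.** *Suppose that $X\in\mathcal X$, $\alpha<1$ and $N\geqslant1$.*

*(i) For every choice of $\Lambda_1,\dots,\Lambda_n$,*
$$\mathop{\square}_{i=1}^n\rho_i(X)=\min\Big\{m+\sum_{i=1}^Nc_i(m,B_i):m\in\mathbb R,\ (B_1,\dots,B_N)\in\mathcal B\Big\}. \tag{10}$$
*If $k_1=\dots=k_N$, there is a minimizer in which each $B_i$ is an interval, and these intervals are arranged from left to right in increasing order of $c_i(m,B_i)$.*

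*(ii) Suppose that $\Lambda_i=L$ for all $i>N$, which is vacuous if all radii are positive. Take a minimizer in (10), and cut $(0,a]$ into intervals $B_i$ of lengths $\alpha_i$, $i>N$. Then the following allocation is optimal:*
$$X_i=(X-m)\mathbb 1_{\{U_X\in B_i\}}+m/n,\qquad i=1,\dots,n. \tag{11}$$

*(iii) Suppose that $\Lambda_i=R$ for some $i>N$. An optimal allocation exists if and only if*
$$\mathop{\square}_{i=1}^n\rho_i(X)=\mathrm{VaR}^R_a(X)+\sum_{i=1}^Ne_i. \tag{12}$$
*In that case, it is optimal to give zero to agents $1,\dots,N$ and let the others share $X$ as in (2)–(3). If $X$ is continuously distributed, then (12) fails.*

*Proof.* The following lemma turns a family of weighted inequalities into a partition with few intervals.

**Lemma 2.** *Let $z:(a,1)\to[0,\infty)$ be decreasing. For $i\leqslant N$, let $b_i\in\mathbb R$, $c_i>0$ and $\ell_i=\ell_{k_i,c_i}$. Suppose that*
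$$\int_a^1\min_{i\leqslant N}\theta_i\ell_i(z(u))\,\mathrm du\leqslant\sum_{i=1}^N\theta_ib_i\qquad\text{for all }\theta\in[0,\infty)^N. \tag{13}$$
*Then some $(B_1,\dots,B_N)\in\mathcal B$ satisfies $\int_{B_i}\ell_i(z(u))\,\mathrm du\leqslant b_i$ for all $i$. If the $k_i$ are equal, the $B_i$ can be chosen as intervals arranged in increasing order of $c_i$.*

We first prove (i) and (ii) when all quantiles are left quantiles.

*Upper bound.* Consider (11) for any $m$ and any Borel partition of $(0,1)$ with $|B_i|\leqslant\alpha_i$ for $i>N$. For $i>N$ we have $\mathbb P(X_i>m/n)\leqslant\alpha_i$, so $\rho_i(X_i)\leqslant m/n$. For $i\leqslant N$, Lemma 1(a) gives $\rho_i(X_i)\leqslant m/n+c_i(m,B_i)$. Hence

$$\sum_{i=1}^n\rho_i(X_i)\leqslant m+\sum_{i=1}^Nc_i(m,B_i). \tag{14}$$

*Lower bound.* Let $\mathcal C$ be the set of $(m,c_1,\dots,c_N)\in[q(\alpha),\infty)\times(0,\infty)^N$ for which (13) holds with

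$$z=(q-m)_+,\qquad b_i=\alpha_i-(\delta_i/c_i)^{k_i}.$$

Given any allocation $(X_1,\dots,X_n)$, put

$$m_i=q_{X_i}(\alpha_i),\qquad Z_i=(X_i-m_i)_+,\qquad c_i=\rho_i(X_i)-m_i,\qquad m=\sum_{i=1}^nm_i. \tag{15}$$

Its total risk is $m+\sum_{i\leqslant N}c_i$. We show that $(m,c_1,\dots,c_N)\in\mathcal C$.

We have $(X-m)_+\leqslant\sum_{i=1}^nZ_i$ and $\mathbb P(Z_i>0)\leqslant\alpha_i$, so $m\geqslant q(\alpha)$. With $Y=\sum_{i\leqslant N}Z_i$, the same facts give $\mathbb P(X-m>y)\leqslant\mathbb P(Y>y)+a$ for $y\geqslant0$. Therefore $q_Y(u)\geqslant z(u+a)$ for $u\in(0,1-a)$.

The function $\psi=\min_i\theta_i\ell_i$ is increasing and concave with $\psi(0)=0$, so it is subadditive. By the equality case of Lemma 1(a),

$$\int_a^1\psi(z(u))\,\mathrm du\leqslant\mathbb E[\psi(Y)]\leqslant\sum_{i=1}^N\mathbb E[\psi(Z_i)]\leqslant\sum_{i=1}^N\theta_i\mathbb E[\ell_i(Z_i)]=\sum_{i=1}^N\theta_ib_i.$$

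This is (13).

*Attainment.* On $\mathcal C$ we have $b_i\geqslant0$, that is, $c_i\geqslant e_i>0$. By bounded convergence, $\mathcal C$ is closed in $\mathbb R^{N+1}$. All its coordinates are bounded below, so $m+\sum_ic_i$ attains its minimum over $\mathcal C$ at some point $(m^*,c^*)$. By the lower bound, this minimum is at most $\square_i\rho_i(X)$.

Lemma 2 provides a partition with $c_i(m^*,B_i)\leqslant c_i^*$ for all $i\leqslant N$. By (14), these inequalities must be equalities, and the minimum equals $\square_i\rho_i(X)$. This proves (10), the statement on a common order, and (ii).

*Right quantiles.* Let $v_L$ be the value just obtained. For arbitrary $\Lambda_i$, the inf-convolution is at least $v_L$. For the reverse inequality, start from the partition in (ii), remove a piece of length $\eta$ from each $B_i$ with $i>N$, and add these pieces to $B_1$. Then $\mathbb P(X_i>m/n)<\alpha_i$ for $i>N$, so (14) holds for either kind of quantile. The left side of (7) for agent 1 increases by at most $n\eta$, so its root tends to the original root as $\eta\downarrow0$. This completes (i).

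(iii) By (2), the allocation described in the statement has total risk equal to the right side of (12). Thus "$\leqslant$" always holds in (12), and equality implies existence.

Conversely, let $(X_1,\dots,X_n)$ be optimal. Use the notation (15), except that now $m_i=\rho_i(X_i)$ for $i>N$. Then $v_L=m+\sum_{i\leqslant N}c_i$, and $\mathbb P(Z_i>0)\leqslant\alpha_i$ for all $i$. Fix $h>N$ with $\Lambda_h=R$. For every $\varepsilon>0$,

$$\gamma:=\alpha_h-\mathbb P(Z_h>\varepsilon)>0\qquad\text{and}\qquad\mathbb P(0<Z_h\leqslant\varepsilon)\leqslant\gamma.$$

Suppose that $\pi:=\mathbb P(Z_j>t)>0$ for some $j\leqslant N$ and $t>0$. Choose $\varepsilon$ with $\ell_j(\varepsilon)<\pi\ell_j(t)$, and an event $E\subset\{Z_j>t\}$ of probability $\pi\gamma$. Define

$$Z_h'=Z_h\mathbb 1_{\{Z_h>\varepsilon\}}+Z_j\mathbb 1_E,\qquad Z_j'=Z_j\mathbb 1_{E^c}+Z_h\mathbb 1_{\{Z_h\leqslant\varepsilon\}}.$$

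Then $Z_h'+Z_j'=Z_h+Z_j$ and $\mathbb P(Z_h'>0)\leqslant\alpha_h$. Subadditivity of $\ell_j$ gives

$$\mathbb E[\ell_j(Z_j')]\leqslant\mathbb E[\ell_j(Z_j)]-\pi\gamma\ell_j(t)+\gamma\ell_j(\varepsilon)<\alpha_j-(\delta_j/c_j)^{k_j}.$$

By continuity in $c_j$ and Lemma 1(a), $\rho_j(Z_j')<c_j$. For $i\in\{h,j\}$, replace $X_i$ by $X_i-Z_i+Z_i'$, which is at most $m_i+Z_i'$. Evaluated with left quantiles, the new allocation has total risk below $v_L$. This is a contradiction.

Hence $Z_i=0$ a.s. and $c_i=e_i$ for all $i\leqslant N$. For every $\varepsilon>0$, it follows that

$$\mathbb P(X>m+\varepsilon)\leqslant\mathbb P(Z_h>\varepsilon)+\sum_{i>N,\ i\ne h}\mathbb P(Z_i>0)<a.$$

So $m\geqslant\mathrm{VaR}^R_a(X)$, which proves (12).

Finally, if $X$ is continuously distributed, then $q$ is strictly decreasing. Take $m=q(a+\alpha_1)$, $B_1=(a,1)$ and $B_2=\dots=B_N=\varnothing$ in (10). By (9), $m+c_1(m,B_1)<q(a)+e_1\leqslant\mathrm{VaR}^R_a(X)+e_1$, so (12) fails. $\square$

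For a common order, (10) is a minimization over the threshold $m$, an ordering of the agents, and $N-1$ cut points. Agents without uncertainty take the largest losses. Among the others, a smaller surcharge $c_i$ goes with a band of larger losses.

*Remark 1.* For $N=1$, the value in (10) can also be derived from Theorems 1 and 2 and Proposition 3 of Liu et al. (2022), but those results do not give the value when $N\geqslant2$. Part (iii) parallels their Proposition 1 on a right VaR and an ES.

*Remark 2.* Lemma 1(a) shows that a robust VaR agent behaves as a risk seeker once $m$ and $c$ are fixed. The principle that such agents should divide events rather than amounts underlies the counter-monotonic improvement theorem of Lauzier et al. (2024). Constructing a partition from weighted comparisons is also classical; see Dvoretzky et al. (1951) and Dubins and Spanier (1961). What Lemma 2 adds is control of the number and order of the intervals.

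## 4 Aggregation of levels and radii

We now assume a common order $k$ and label the agents so that $\delta_1\geqslant\dots\geqslant\delta_n$. Put

$$\kappa=\frac{k}{k+1},\qquad\Delta=\Big(\sum_{i=2}^n\delta_i^\kappa\Big)^{1/\kappa},\qquad\alpha_*=\min_{i\leqslant N}\alpha_i,$$

and define

$$\Psi(X)=\min_{0\leqslant\beta<\alpha}\big\{V^k_{\alpha-\beta,\delta_1}(X)+\Delta\beta^{-1/k}\big\}. \tag{16}$$

At $\beta=0$, the second term is read as $0$ if $\Delta=0$ and as $\infty$ otherwise. The minimum is attained, because the first term is continuous and increasing in $\beta$ and tends to $\infty$ as $\beta\uparrow\alpha$. If $\Delta=0$, we take the minimizer $\beta=0$.

**Theorem 2.** *Suppose that $X\in\mathcal X$, $\alpha<1$, $N\geqslant1$, and all orders equal $k$.*

*(i) We have $\square_{i=1}^n\rho_i(X)\geqslant\Psi(X)$.*

*(ii) Equality holds if*
$$\Psi(X)\leqslant\mathrm{VaR}^R_{\alpha-\alpha_*}(X). \tag{17}$$
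*In this case a minimizer $\beta$ in (16) yields the following minimizer in (10). Take $m=q(\alpha-\beta)$, let $B_2,\dots,B_N$ be consecutive intervals starting at $a$ with $|B_i|=\alpha_i-\beta(\delta_i/\Delta)^\kappa$, and let $B_1$ be the rest of $(a,1)$. For fixed levels and a fixed continuously distributed $X$, condition (17) holds for all sufficiently small radii.*

*(iii) If $k=1$, then without further conditions,*
$$\mathop{\square}_{i=1}^n\rho_i(X)=\min_{\beta_i\in(0,\alpha_i],\ i\leqslant N}\Big\{\mathrm{RVaR}_{\alpha-\sum_i\beta_i,\ \max_i\beta_i}(X)+\sum_{i=1}^N\frac{\delta_i}{\beta_i}\Big\}. \tag{18}$$

*Proof.* By Theorem 1(i), we may assume that all quantiles are left quantiles.

(i) Take any allocation and use the notation (15). For $i\leqslant N$, Lemma 1(b) gives a bounded density $w_i$ on $(0,\alpha_i)$ with

$$c_i=\int_0^{\alpha_i}w_iq_{Z_i}+\delta_i\|w_i\|_r.$$

Put $w_i=0$ for $i>N$. Place the $n$ intervals $(0,\alpha_i)$ side by side, and concatenate the $w_i$ and the $q_{Z_i}$ into functions $w$ and $\zeta$ on $(0,\alpha)$.

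Let $\bar w$ be the increasing rearrangement of $w$. Its integral is $N$. Choose $0=\gamma_0<\dots<\gamma_N=\alpha$ so that each $\bar w_i=\bar w\mathbb 1_{(\gamma_{i-1},\gamma_i)}$ has integral one. We compare the linear terms and the norms separately.

*The linear terms.* Let $z=(q-m)_+$. For $y\geqslant0$, subadditivity of $t\mapsto t\wedge y$ gives

$$\int_0^\alpha\zeta\wedge y=\sum_{i=1}^n\mathbb E[Z_i\wedge y]\geqslant\mathbb E[(X-m)_+\wedge y]\geqslant\int_0^\alpha z\wedge y.$$

If $S\subset(0,\alpha)$ has measure $\sigma<\alpha$, the choice $y=z(\alpha-\sigma)$ yields

$$\int_S\zeta\geqslant\int_0^\alpha(\zeta\wedge y)-(\alpha-\sigma)y\geqslant\int_{\alpha-\sigma}^\alpha z.$$

For $\sigma=\alpha$, the same conclusion follows by letting $y\to\infty$ in the preceding display. Apply this to $S=\{w>t\}$ and integrate over $t>0$. We obtain $\int w\zeta\geqslant\int\bar wz\geqslant\int\bar w_1(q-m)$. Consequently,

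$$\sum_{i=1}^n\rho_i(X_i)\geqslant\int\bar w_1q+\sum_{i=1}^N\delta_i\|w_i\|_r. \tag{19}$$

*The norms.* We claim that, for every exponent $r\in(1,\infty]$,

$$\sum_{i=1}^l\|w_i\|_r\geqslant\sum_{i=1}^l\|\bar w_i\|_r,\qquad l=1,\dots,N. \tag{20}$$

The case $r=\infty$ follows by taking limits, so let $r<\infty$. For $I\subset\{1,\dots,N\}$ with $j$ elements and $t>0$,

$$\sum_{i\in I}\int w_i\mathbb 1_{\{w_i\leqslant t\}}\leqslant\min\Big\{j,\int\bar w\mathbb 1_{\{\bar w\leqslant t\}}\Big\}=\sum_{i=1}^j\int\bar w_i\mathbb 1_{\{\bar w_i\leqslant t\}}.$$

Subtracting both sides from $j$ and integrating against $(r-1)t^{r-2}\,\mathrm dt$ gives $\sum_{i\in I}\|w_i\|_r^r\geqslant\sum_{i\leqslant j}\|\bar w_i\|_r^r$.

Let $x_1\leqslant\dots\leqslant x_l$ be the numbers $\|w_i\|_r^r$, $i\leqslant l$, in increasing order, and let $y_i=\|\bar w_i\|_r^r$. We have shown that all partial sums of $y_i-x_i$ are nonpositive. The numbers $x_i^{1/r-1}$ are positive and decreasing. By concavity and summation by parts,

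$$\sum_{i=1}^l\big(y_i^{1/r}-x_i^{1/r}\big)\leqslant\frac1r\sum_{i=1}^lx_i^{1/r-1}(y_i-x_i)\leqslant0.$$

This is (20).

*Conclusion.* Since the $\delta_i$ are decreasing, (20) implies $\sum_i\delta_i\|w_i\|_r\geqslant\sum_i\delta_i\|\bar w_i\|_r$. Let $\beta_i=\gamma_i-\gamma_{i-1}$ and $\beta=\sum_{i=2}^N\beta_i=\alpha-\gamma_1$. Hölder's inequality gives $\|\bar w_i\|_r\geqslant\beta_i^{-1/k}$, and also

$$\Delta^\kappa=\sum_{i=2}^N(\delta_i\beta_i^{-1/k})^\kappa\beta_i^{1-\kappa}\leqslant\Big(\sum_{i=2}^N\delta_i\beta_i^{-1/k}\Big)^\kappa\beta^{1-\kappa}.$$

By (19) and Lemma 1(b),

$$\sum_{i=1}^n\rho_i(X_i)\geqslant\int\bar w_1q+\delta_1\|\bar w_1\|_r+\Delta\beta^{-1/k}\geqslant V^k_{\alpha-\beta,\delta_1}(X)+\Delta\beta^{-1/k}\geqslant\Psi(X).$$

(ii) Let $\beta$ minimize (16), and put $x=V^k_{\alpha-\beta,\delta_1}(X)$. By (17), $(x-q)_+$ vanishes on $(0,\alpha-\alpha_*)$. By (5), it does not vanish on all of $(0,\alpha-\beta)$. Hence $\beta<\alpha_*$, and the stated partition is well defined.

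We have $B_1=(s,1)$ with $s=\alpha-\alpha_1-\beta\leqslant\alpha-\alpha_*$. Since $(x-q)_+$ vanishes on $(0,s)$, (9) gives $m+c_1(m,B_1)=x$. By (8),

$$\sum_{i=2}^Nc_i(m,B_i)\leqslant\sum_{i=2}^N\delta_i\big(\beta(\delta_i/\Delta)^\kappa\big)^{-1/k}=\Delta\beta^{-1/k}.$$

Thus the objective in (10) is at most $\Psi(X)$, and (i) gives equality.

For the last assertion, let $0<\eta<\alpha_*/2$. Take $\beta=\eta$ in (16) and the uniform density on $(\alpha-2\eta,\alpha-\eta)$ in Lemma 1(b). This gives

$$\Psi(X)\leqslant q(\alpha-2\eta)+(\delta_1+\Delta)\eta^{-1/k}. \tag{21}$$

If $X$ is continuously distributed, then $q(\alpha-2\eta)<q(\alpha-\alpha_*)$. So (17) holds for small radii.

(iii) For $k=1$, each $w_i$ with $i\leqslant N$ in the proof of (i) is uniform on an interval of some length $\beta_i\leqslant\alpha_i$. Put $s=\alpha-\sum_i\beta_i$ and $b=\max_i\beta_i$. Then $\bar w_1$ is uniform on $(s,s+b)$. By (19), the total risk of the allocation is at least the objective in (18) at this point.

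Conversely, take any feasible $(\beta_1,\dots,\beta_N)$, define $s$ and $b$ in the same way, and choose $j$ with $\beta_j=b$. Give the agents $i\leqslant N$, $i\ne j$, consecutive intervals of lengths $\alpha_i-\beta_i$ starting at $a$. The rest is $B_j=(s',1)$, where $s'\leqslant s$ and $s'+\alpha_j=s+b$. Take $m=q(s+b)$.

By (9), $x=m+c_j(m,B_j)$ satisfies $\int_s^{s+b}(x-q)\leqslant\delta_j$, that is, $x\leqslant\mathrm{RVaR}_{s,b}(X)+\delta_j/b$. Together with (8) and (10), this proves "$\leqslant$" in (18). Applying the first paragraph to an optimal allocation gives equality and attainment. $\square$

Since $\Psi(X)\geqslant\mathrm{VaR}^R_\alpha(X)$, inequality (21) shows that $\Psi(X)\to\mathrm{VaR}^R_\alpha(X)$ as the radii tend to zero. So (16) is a continuation of (2) to positive radii.

*Remark 3.* Suppose that all radii are positive, and let $\beta$ minimize (16). For the levels $\alpha_1=\alpha-\beta$ and $\alpha_i=\beta(\delta_i/\Delta)^\kappa$, $i\geqslant2$, the allocation $(X,0,\dots,0)$ has total risk $\Psi(X)$. Hence $\Psi$ is the best lower bound that depends on the levels only through their sum.

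*Remark 4.* On $L^1$, part (iii) can also be obtained by combining Lemma 1(b) with the RVaR formula in Theorem 2 of Embrechts et al. (2018). That route is special to $k=1$.

**Example 1.** Let $X$ be uniform on $[0,1]$. By (5), $V^k_{\gamma,\delta}(X)\geqslant1-\gamma+(k+1)^{1/(k+1)}\delta^\kappa$, with equality when the right side is at most $1$. The function $\beta+\Delta\beta^{-1/k}$ is minimized at $\beta=(\Delta/k)^\kappa$. Theorem 2(ii) therefore gives

$$\mathop{\square}_{i=1}^n\rho_i(X)=1-\alpha+(k+1)^{\frac1{k+1}}\Big(\delta_1^\kappa+(1+1/k)^\kappa\sum_{i=2}^n\delta_i^\kappa\Big),$$

provided that the term added to $1-\alpha$ is at most $\alpha_*$. The cost of uncertainty is of order $\delta^{k/(k+1)}$, whereas the lower bound in (4) is linear in the radii. For $n=2$, $k=1$, $\alpha_i=0.05$ and $\delta_i=10^{-4}$, the value is approximately $0.9341$, and the bounds from (4) are $0.904$ and $0.979$.

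## 5 Comonotonic inf-convolution of robust VaRs

An allocation is *comonotonic* if each component is an increasing function of $X$. In that case $\sum_iq_{X_i}=q_X$. We write $\boxplus_{i=1}^n\rho_i(X)$ for the infimum (1) restricted to such allocations. The sum of the levels is unrestricted in this section.

For $d=(d_1,\dots,d_{n-1})$ with $-\infty<d_1\leqslant\dots\leqslant d_{n-1}\leqslant d_n:=\infty$, define the *layer allocation*

$$X^d_1=X\wedge d_1,\qquad X^d_i=X\wedge d_i-X\wedge d_{i-1},\quad i=2,\dots,n.$$

It is comonotonic, and each $\rho_i(X_i^d)$ is computed from (5).

**Theorem 3.** *Suppose that $\rho_i=V^k_{\alpha_i,\delta_i}$ for a common order $k\geqslant1$, where $\delta_1,\dots,\delta_n>0$ and $1>\alpha_1\geqslant\dots\geqslant\alpha_n>0$.*

*(i) For every $X\in\mathcal X$,*
$$\mathop{\boxplus}_{i=1}^n\rho_i(X)=\min\Big\{\sum_{i=1}^n\rho_i(X_i^d):q_X(\alpha_1)\leqslant d_1\leqslant\dots\leqslant d_{n-1}\leqslant\infty\Big\}. \tag{22}$$

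*(ii) Fix $j$. Giving $X$ to agent $j$ and zero to the others is an optimal comonotonic allocation for every $X\in\mathcal X$ if and only if*
$$\alpha_j\geqslant\alpha_i\quad\text{and}\quad\frac{\delta_j^k}{\alpha_j^{k+1}}\leqslant\frac{\delta_i^k}{\alpha_i^{k+1}}\qquad\text{for all }i. \tag{23}$$

*Proof.* (i) The objective in (22) is jointly continuous in $(k,d)$, and $d$ ranges over a compact set of extended real vectors. So the minimum is attained and is continuous in $k$. It remains to show that the total risk of any comonotonic allocation $(X_1,\dots,X_n)$ is at least this minimum. The total risk is also continuous in $k$, so we may assume $k>1$. Let $r=k/(k-1)$.

Let $\mathcal H_i$ be the set of increasing, absolutely continuous functions $G:[0,\alpha_1]\to[0,1]$ with $G(0)=0$, $G(\alpha_i)=1$ and $\mathcal E(G):=\int(G')^r<\infty$. For such $G$, Tonelli's theorem gives

$$I_G(Y):=\int_0^{\alpha_1}G'q_Y=q_Y(\alpha_1)+\int_{q_Y(\alpha_1)}^\infty G(\mathbb P(Y>y))\,\mathrm dy.$$

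Thus $I_G(Y)$ is increasing in $G$ and comonotonic-additive in $Y$. Lemma 1(b) reads

$$\rho_i(Y)=\min_{G\in\mathcal H_i}\{I_G(Y)+\delta_i\mathcal E(G)^{1/r}\}. \tag{24}$$

Let $H_i$ attain (24) for $Y=X_i$, and put $H=\min_iH_i\in\mathcal H_1$. Then

$$\sum_{i=1}^n\rho_i(X_i)\geqslant I_H(X)+\sum_{i=1}^n\delta_i\mathcal E(H_i)^{1/r}. \tag{25}$$

This use of the lower envelope is standard for distortion risk measures; see Proposition 5 of Embrechts et al. (2018). By itself it does not limit the number of layers, since the $H_i$ may cross many times. The next lemma removes the extra crossings.

**Lemma 3.** *Let $\lambda_1,\dots,\lambda_n>0$ be distinct, $H_i\in\mathcal H_i$ and $H=\min_iH_i$. There exist $G_i\in\mathcal H_i$ and $\alpha_1=\tau_0\geqslant\tau_1\geqslant\dots\geqslant\tau_n=0$ such that $\sum_i\lambda_i\mathcal E(G_i)\leqslant\sum_i\lambda_i\mathcal E(H_i)$, and $G_i\leqslant H$ on $(\tau_i,\tau_{i-1}]$ for each $i$.*

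Choose $t_i>0$ close to $\mathcal E(H_i)$ so that the numbers $\lambda_i=\delta_it_i^{1/r-1}/r$ are distinct, and apply the lemma. By concavity of $t\mapsto t^{1/r}$,

$$\sum_i\delta_i\mathcal E(G_i)^{1/r}\leqslant\sum_i\big(\delta_it_i^{1/r}+\lambda_i(\mathcal E(G_i)-t_i)\big)\leqslant\sum_i\big(\delta_it_i^{1/r}+\lambda_i(\mathcal E(H_i)-t_i)\big). \tag{26}$$

Put $d_i=q_X(\tau_i)$ for $0\leqslant i<n$. For $y\in[d_{i-1},d_i)$, the probability $\mathbb P(X>y)$ is zero or lies in $(\tau_i,\tau_{i-1}]$. Therefore

$$\sum_iI_{G_i}(X_i^d)=d_0+\sum_i\int_{d_{i-1}}^{d_i}G_i(\mathbb P(X>y))\,\mathrm dy\leqslant I_H(X).$$

By (24), the minimum in (22) is at most $I_H(X)$ plus the right side of (26). Letting $t_i\to\mathcal E(H_i)$ and using (25) proves (i).

(ii) Put $e_i=\delta_i\alpha_i^{-1/k}$ and $\tilde\rho_i=\rho_i-e_i$, so that $\tilde\rho_i(0)=0$. The second condition in (23) says that $e_j/\alpha_j\leqslant e_i/\alpha_i$.

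*Necessity.* Comparing with the allocation that gives $X$ to agent $i$, we get $\tilde\rho_j\leqslant\tilde\rho_i$. Let $X=M\mathbb 1_A$ with $\mathbb P(A)=t$ and $M$ large. By (5), $\rho_i(X)$ equals $\delta_i(\alpha_i-t)^{-1/k}$ if $t<\alpha_i$, and $M+e_i$ otherwise. Taking $t=\alpha_j$ rules out $\alpha_j<\alpha_i$. Dividing $\tilde\rho_j(X)\leqslant\tilde\rho_i(X)$ by $t$ and letting $t\downarrow0$ gives $e_j/\alpha_j\leqslant e_i/\alpha_i$.

*Sufficiency.* We show that $\tilde\rho_j\leqslant\tilde\rho_i$ for all $i$, and that $\tilde\rho_j$ is subadditive on comonotonic pairs. Together these give $\sum_i\tilde\rho_i(X_i)\geqslant\tilde\rho_j(X)$ for every comonotonic allocation, as required. With $g(y)=(1+y)_+^k$, equation (5) yields

$$\tilde\rho_i(Y)\leqslant0\iff\frac1{\alpha_i}\int_0^{\alpha_i}g(-q_Y(u)/e_i)\,\mathrm du\geqslant1. \tag{27}$$

For the first claim, we may assume $\tilde\rho_i(Y)=0$ by translation invariance. The function $y=-q_Y/e_i$ is increasing, and $y^*=y(\alpha_i)\geqslant0$ by (27). Let $\pi=\alpha_i/\alpha_j\leqslant1$. Since $\pi/(1+\pi y^*)\leqslant1/(1+y^*)$, we have $g(\pi y)/g(\pi y^*)\geqslant g(y)/g(y^*)$ wherever $y\leqslant y^*$. Hence

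$$\frac1{\alpha_j}\int_0^{\alpha_j}g(\pi y(u))\,\mathrm du\geqslant g(\pi y^*)\Big(\frac{\pi}{g(y^*)}+1-\pi\Big)\geqslant1,$$

where the last step uses the convexity of $1/g$ on $[0,\infty)$. The map $t\mapsto\alpha_j^{-1}\int_0^{\alpha_j}g(ty(u))\,\mathrm du$ is convex on $[0,\infty)$ and equals $1$ at $0$. It is therefore at least $1$ at $t=e_i/e_j\geqslant\pi$. By (27), $\tilde\rho_j(Y)\leqslant0$.

For the second claim, let $Y_1,Y_2$ be comonotonic with $\tilde\rho_j(Y_1)=\tilde\rho_j(Y_2)=0$. On $(0,\alpha_j)$, put $y_l=-q_{Y_l}/e_j$ and $u_l=\sup\{u:y_l(u)<0\}$, with $\sup\varnothing=0$. By (27), we must show that $g(y_1+y_2)$ has average at least $1$.

Assume $u_2\leqslant u_1$. If $u_2=0$, then $y_2\geqslant0$ and we are done. Otherwise let $t=y_1(u_2-)\leqslant0$. To the left of $u_2$ we have $y_1\leqslant t$ and $y_2\leqslant0$. To the right we have $y_1\geqslant t$ and $y_2\geqslant0$. In both cases, convexity gives

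$$g(y_1+y_2)-g(y_1)\geqslant g(t+y_2)-g(t).$$

By Minkowski's inequality for the uniform probability on $(0,\alpha_j)$,

$$\|(1+t+y_2)_+\|_k\geqslant\|(1+y_2)_+\|_k+t\geqslant1+t.$$

So $g(t+y_2)-g(t)$ has nonnegative average. Since $g(y_1)$ has average at least $1$, so does $g(y_1+y_2)$. $\square$

If all levels are equal, (23) holds for an agent with the smallest radius. If all radii are equal, it holds for an agent with the largest level. For $k=1$, these are the two cases in Theorem 6 of Liu et al. (2022). Outside (23), it can be suboptimal to give the risk to any single agent.

**Example 2.** Let $k=1$, $(\alpha_1,\delta_1)=(1/2,1)$ and $(\alpha_2,\delta_2)=(1/4,1/16)$. Let $X$ take the values $0$, $1$ and $11$ with probabilities $3/4$, $1/8$ and $1/8$. By (5), the allocations $(X,0)$ and $(0,X)$ have total risks $13/4$ and $7/2$. The layer allocation $(X\wedge1,(X-1)_+)$ has total risk $5/2+1/2=3$.

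## 6 Concluding remarks

Under Wasserstein uncertainty, VaR agents still divide the tail into events, but it now matters which losses each agent receives. For a common order, a continuously distributed loss and small radii, the levels still add, and the agent with the largest radius takes the mildest part of the tail.

Some questions remain. We have not shown that $2N-1$ intervals are ever necessary in Theorem 1. Theorems 2 and 3 use a common order, and their counterparts for different orders are not settled here. Neither is the inf-convolution of robust versions of general tail risk measures.

## A Proofs of the lemmas

*Proof of Lemma 1.* (a) For $y\in\mathbb R$,

$$c^k\big(1-\ell_{k,c}((y-m)_+)\big)=\big(m+c-(y\vee m)\big)_+^k\leqslant(m+c-y)_+^k.$$

Put $y=q_X(u)$ and integrate over $(0,\alpha)$ to get

$$c^k\big(\alpha-\mathbb E[\ell_{k,c}((X-m)_+)]\big)\leqslant\int_0^\alpha(m+c-q_X(u))_+^k\,\mathrm du.$$

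The first assertion follows from (5). If $m=q_X(\alpha)$, then $q_X\geqslant m$ on $(0,\alpha)$ and $q_X\leqslant m$ on $(\alpha,1)$. So the last display is an equality, and the root of (5) exceeds $m$. This gives the second assertion.

(b) Let $x$ be the root of (5). For any density $w$, Hölder's inequality gives $x-\int wq_X\leqslant\int w(x-q_X)_+\leqslant\delta\|w\|_r$. Equality holds when $w$ is proportional to $(x-q_X)^{k-1}$ on $\{q_X<x\}$ and zero elsewhere. This density is bounded because $q_X\geqslant q_X(\alpha)$ on $(0,\alpha)$. $\square$

*Proof of Lemma 2.* The case $N=1$ is immediate, so let $N\geqslant2$. Unit vectors in (13) show that $b_i\geqslant0$. Relabel so that $c_1\leqslant\dots\leqslant c_N$. Replacing $z$ by $z\wedge c_N$ changes none of the functions $\ell_i\circ z$, so we may assume that $z$ is bounded.

*Step 1: ratios.* Let $0<c<\tilde c$ and $k,\tilde k>1$, and write $\ell=\ell_{k,c}$ and $\tilde\ell=\ell_{\tilde k,\tilde c}$. We claim that on $(0,c)$ the ratio $\ell/\tilde\ell$ is first strictly increasing and then strictly decreasing. The increasing part may be empty, and it is empty if $k=\tilde k$.

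Put $g=\ell'/\tilde\ell'$ on $[0,c)$. Then $g'(y)$ has the sign of

$$(\tilde k-1)(c-y)-(k-1)(\tilde c-y).$$

This affine function is negative at $y=c$, and it is negative everywhere if $k=\tilde k$. The derivative of $\ell/\tilde\ell$ has the sign of $D=g\tilde\ell-\ell$. Now $D(0)=0$, $D'=g'\tilde\ell$ and $D(c-)=-1$. Hence $D$ is first positive and then negative, and it is negative throughout if $k=\tilde k$. This proves the claim. On $[c,\infty)$, the ratio equals $1/\tilde\ell$ and is decreasing.

*Step 2: removing ties.* For $\eta\in(0,1)$, put $c_i^\eta=c_i+i\eta$, and define

$$\varphi_i(y)=\ell_{k_i+\eta,\,c_i^\eta}(y)\exp\Big(\eta\sum_{l<i}(y-c_l^\eta)_+\Big),\qquad f_i(u)=\varphi_i\big(z(u)+\eta(1-u)\big).$$

For $i<j$, the exponential factor in $\varphi_i/\varphi_j$ equals $1$ on $(0,c_i^\eta]$ and is strictly decreasing afterwards. By Step 1, $\varphi_i/\varphi_j$ is first strictly increasing and then strictly decreasing on $(0,\infty)$.

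The map $u\mapsto z(u)+\eta(1-u)$ is positive and strictly decreasing. So for $i<j$ and $t>0$, the set $\{f_i/f_j>t\}$ is an interval, and $\{f_i/f_j=t\}$ has at most two points. If the orders are equal, this interval is empty or has right endpoint $1$.

Since $z$ is bounded, $\varepsilon_\eta:=\eta+\max_i\|f_i-\ell_i\circ z\|_\infty$ tends to $0$ with $\eta$. By (13),

$$\Phi(\theta):=\int_a^1\min_i\theta_if_i(u)\,\mathrm du\leqslant\sum_i\theta_i(b_i+\varepsilon_\eta),\qquad\theta\in[0,\infty)^N.$$

*Step 3: the partition.* Let $\theta$ maximize $\Phi$ on the simplex $\{\theta\geqslant0:\sum_i\theta_i(b_i+\varepsilon_\eta)=1\}$. The function $\Phi$ vanishes when a coordinate is zero and is positive otherwise, so all $\theta_i$ are positive.

By Step 2, the index minimizing $\theta_if_i(u)$ is unique except at finitely many $u$. Let $B_i^\eta$ be the set where it equals $i$. By dominated convergence, $\Phi$ is differentiable at $\theta$, with $\partial_i\Phi(\theta)=\int_{B_i^\eta}f_i$. The Lagrange condition gives $\int_{B_i^\eta}f_i=\nu(b_i+\varepsilon_\eta)$ for some $\nu$ and all $i$. Multiplying by $\theta_i$ and summing shows that $\nu=\Phi(\theta)\leqslant1$. Thus

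$$\int_{B_i^\eta}f_i\leqslant b_i+\varepsilon_\eta,\qquad i=1,\dots,N. \tag{28}$$

Let $J_1=(a,1)$ and $J_j=\bigcap_{i<j}\{\theta_jf_j<\theta_if_i\}$ for $j\geqslant2$. These sets are intervals by Step 2. Up to finitely many points,

$$B_j^\eta=J_j\setminus\bigcup_{l>j}J_l.$$

Let $\eta\downarrow0$ along a sequence for which the endpoints of all the $J_j$ converge, treating an empty interval as one of length zero. The indicators of the $B_j^\eta$ converge almost everywhere to those of a partition $(B_1,\dots,B_N)$ of the same form. By (28), $\int_{B_i}\ell_i\circ z\leqslant b_i$.

The $2N-2$ limiting endpoints of $J_2,\dots,J_N$ cut $(a,1)$ into at most $2N-1$ intervals, so the partition belongs to $\mathcal B$. If the orders are equal, every nonempty $J_j$ has right endpoint $1$. Then $B_1,\dots,B_N$ are consecutive intervals. $\square$

*Proof of Lemma 3.* Minimize $\sum_i\lambda_i\mathcal E(G_i)$ over all $G_i\in\mathcal H_i$ with $\min_iG_i\leqslant H$. The tuple $(H_1,\dots,H_n)$ is feasible. A minimizing sequence has a subsequence whose derivatives converge weakly in $L^r$. The functions then converge pointwise, which preserves the constraints, and $\mathcal E$ is weakly lower semicontinuous. So a minimizer $(G_1,\dots,G_n)$ exists.

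Fix $i<j$, and let $\tau$ be the largest point of $[0,\alpha_j]$ at which $G_i=G_j$. Since $G_j=1$ on $[\alpha_j,\alpha_1]$, we have $G_i\leqslant G_j$ on $[\tau,\alpha_1]$. We show that the two functions are also ordered on $[0,\tau]$, and we may assume $\tau>0$.

Call them $F$ and $\tilde F$, in such a way that their multipliers satisfy $\lambda<\tilde\lambda$. Let $C$ be the linear function on $[0,\tau]$ with their common endpoint values. On $[0,\tau]$, replace $F$ by $F\wedge\tilde F$ and $\tilde F$ by $C$. The new tuple is feasible.

Write $\mathcal E_\tau(G)=\int_0^\tau(G')^r$. Since $\mathcal E_\tau(F\wedge\tilde F)+\mathcal E_\tau(F\vee\tilde F)=\mathcal E_\tau(F)+\mathcal E_\tau(\tilde F)$, the objective decreases by

$$\lambda\big(\mathcal E_\tau(F\vee\tilde F)-\mathcal E_\tau(C)\big)+(\tilde\lambda-\lambda)\big(\mathcal E_\tau(\tilde F)-\mathcal E_\tau(C)\big).$$

Both terms are nonnegative by Jensen's inequality, so both vanish by minimality. Strict convexity then gives $F\vee\tilde F=C=\tilde F$. That is, $F\leqslant\tilde F$ on $[0,\tau]$.

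Consequently, for each pair $i<j$ there is a point $\sigma_{ij}$ such that $G_j\leqslant G_i$ on $[0,\sigma_{ij}]$ and $G_i\leqslant G_j$ on $[\sigma_{ij},\alpha_1]$. We deduce by induction on $n$ that there are points $\alpha_1=\tau_0\geqslant\dots\geqslant\tau_n=0$ with $G_i=\min_lG_l$ on $(\tau_i,\tau_{i-1}]$.

The case $n=1$ is trivial. Suppose that $\tau_0',\dots,\tau_{n-1}'$ work for $G_1,\dots,G_{n-1}$, and put $\sigma=\min_{i<n}\sigma_{in}$. On $[0,\sigma]$, the function $G_n$ is the smallest. On $[\sigma,\alpha_1]$, we have $G_n\geqslant\min_{i<n}G_i$. So we may take $\tau_i=\tau_i'\vee\sigma$ for $i<n$, and $\tau_n=0$. Since $\min_lG_l\leqslant H$, the lemma follows. $\square$
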